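\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}

\begin{document}

\title{The Worst-Case Convergence Time of the\\ Signed Network Formation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the signed network formation game of Cisneros-Velarde and Bullo, a randomly selected pair of agents changes the sign of its relationship exactly when this strictly reduces the number of dissonant triads. A network of $n$ agents therefore reaches an equilibrium after $O(n^3)$ sign changes, which take $O(n^5)$ expected steps under uniform selection. We prove that both bounds are tight. For every sufficiently large $n$ we construct a network from which, until equilibrium is reached, exactly one pair wants to change at any time, and $\Omega(n^2)$ pairs change sign $\Omega(n)$ times each. Its expected convergence time is $\Omega(n^5)$ under every fixed selection distribution. The same holds for the structural balance version of the game when $n$ is even. We also prove that both games have $2^{\Theta(n^2)}$ strict Nash equilibria. For structural balance, this improves the known lower bound $2^{\Omega(n\log n)}$ on the number of jammed states.
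\end{abstract}

\section{Introduction}

\subsection{Problem description}

A group in which any two members are either friends or enemies is described by a complete signed graph. Balance theory regards some triads of this graph as dissonant. For \emph{structural balance}, which goes back to \citet{Heider}, these are the triads with one or three negative edges. For \emph{clustering balance} \citep{Davis}, they are only the triads with exactly one negative edge.

\citet{CVB} turned clustering balance into a game played by the pairs of agents. Under its best-response dynamics, called the \emph{influence dynamics}, a random pair changes its sign whenever this lowers the number of dissonant triads. Their main theorem says that a Nash equilibrium is reached in finite time with probability one. They also describe a version of the game for structural balance.

We ask how far ``finite time'' can be improved. Their proof allows up to $\binom n3$ sign changes. Under uniform selection, each change may take $\binom n2$ steps on average, which gives a bound of order $n^5$. This bound looks very wasteful. Any two networks differ in at most $\binom n2$ signs, one change can repair up to $n-2$ triads, and many pairs may want to change at once. To attain the bound, a network has to stay on the verge of equilibrium while a constant fraction of all its relationships are reversed a linear number of times. We show that such networks exist.

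\subsection{Statement of contribution}

Our main contribution is a matching lower bound. For all sufficiently large $n$, we construct a network that has exactly one maximal sequence of improving moves, and this sequence has length $\Theta(n^3)$ (Theorem~\ref{thm:run}). The worst-case expected convergence time under uniform selection is therefore $\Theta(n^5)$. No other fixed selection distribution does better by more than a constant factor, even if it is chosen with knowledge of the network (Theorem~\ref{thm:time}). Both results also hold for the structural balance game with $n$ even. They use the original convention that an indifferent pair keeps its sign. They measure the time to reach an equilibrium, which in our example is not balanced.

Our second contribution concerns the equilibria. In both games, every pattern of signs among a bounded number of friendly groups occurs inside a strict Nash equilibrium that is only a constant factor larger. Hence there are $2^{\Theta(n^2)}$ strict equilibria (Theorem~\ref{thm:count}).

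The closest earlier work is on structural balance. \citet{AKR} introduced a greedy triad dynamics and discovered its unbalanced local minima, the \emph{jammed states}. \citet{MSK} built jammed states of high energy from Paley graphs and pointed out related constructions from two-graphs. We use matrices of the same kinds in Section~\ref{sec:static}. \citet{CSZPT} proved that there are at least $2^{\Omega(n\log n)}$ jammed states, which is the best previous bound we know. They also proved $O(n^2)$ convergence for a different dynamics started near balance, and observed $\Theta(n^2)$ steps in simulations from random networks. In the game of \citet{Malek}, where an agent revises all of her relationships at once, $O(n)$ best responses suffice. We know of no earlier superquadratic lower bound on the number of sign changes in either of the two games studied here.

Long improving sequences are better understood when the variables sit on the vertices of a fixed graph. With unbounded weights, a unique improving sequence can be exponentially long; see, for example, \citet{KV}. For unweighted minority processes on $m$ vertices, \citet{PW} forced $\Omega(m^{2-\varepsilon})$ switches under every schedule. We share three ideas with their work: passing a point of activity along a chain, driving fast layers by slow ones, and supplying thresholds through vertices that never move. Two obstacles are specific to the signed network game. First, any two pairs with a common agent interact, so there are no zero weights with which to isolate gadgets. Second, the weight of an interaction is set by the third edge of the triad, and that edge is also a player. The network has to keep its own wiring at equilibrium throughout the run, and a tight bound allows only linearly many agents for this purpose.

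\section{Preliminary modeling}

An \emph{appraisal network} on $n$ agents assigns a sign $x_{ij}=x_{ji}\in\{-1,+1\}$ to every pair of distinct agents. We call $i$ and $j$ \emph{friends} if $x_{ij}=+1$ and \emph{enemies} otherwise, and we put $z_{ij}=(1+x_{ij})/2$. A \emph{clique} is a set of mutual friends. To \emph{flip} a pair is to change its sign. We write $\I$ and $\J$ for identity and all-ones matrices.

We treat both notions of balance at once. The parameter $\theta=0$ stands for clustering balance and $\theta=1$ for structural balance.

\begin{definition}[Field and margin]
Let $\psi(+1,+1)=1$, $\psi(+1,-1)=\psi(-1,+1)=-1$ and $\psi(-1,-1)=\theta$. The \emph{field} of the pair $\{i,j\}$ is
\[
f_{ij}=\sum_{k\neq i,j}\psi(x_{ik},x_{jk}),
\]
and the $k$th summand is the \emph{contribution} of agent $k$. The \emph{margin} of the pair is $x_{ij}f_{ij}$. The pair is \emph{unhappy} if its margin is negative.
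\end{definition}

We use the constants
\[
\gamma=1+\theta,\qquad \mu=3+\theta,\qquad \nu=\frac{3+\theta}{2},\qquad \eta=\frac{1-\theta}{2},
\]
which satisfy $\nu+\eta=2$, $\nu-\eta=\gamma$ and $\mu=2+\gamma$. With $z=(1+x)/2$ and $z'=(1+x')/2$, one checks that
\begin{equation}\label{eq:psi}
\psi(x,x')=\frac{\nu xx'+\eta(x+x'-1)}{2}=\theta-\gamma(z+z')+\mu zz'=\psi(-1,x')+\kappa(x')\,z,
\end{equation}
where $\kappa(x)=\nu x+\eta$. Thus $\kappa(+1)=2$ and $\kappa(-1)=-\gamma$.

\begin{definition}[Cognitive dissonance function]
The function $\mathcal C_0$ counts the triads with exactly one negative edge. The function $\mathcal C_1$ counts the triads with one or three negative edges.
\end{definition}

By inspecting the triads through a pair, we see that flipping the pair changes $\mathcal C_\theta$ by its margin before the flip. For $\theta=0$, this is the computation behind Theorem~4.2 of \citet{CVB}.

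\section{Game theoretical formulation and static analysis}\label{sec:static}

\begin{definition}[Influence dynamics and equilibria]
Fix a probability distribution $\pi$ that gives positive mass to every pair. At each step one pair is drawn from $\pi$, independently of the past, and is flipped if it is unhappy. A network is a \emph{Nash equilibrium} if it has no unhappy pair, and a \emph{strict} one if all margins are positive. The \emph{convergence time} $\tau$ is the number of steps until a Nash equilibrium is reached.
\end{definition}

For $\theta=0$ this is the dynamics of \citet{CVB}. Their utility is negative exactly when our margin is negative, so the equilibria are those described in their Lemma~3.1. For $\theta=1$ it is the model of their Section~5.3.

The next two lemmas let us hold a prescribed sign pattern in place. The first makes the fields distinguish positive from negative pairs, up to an offset. The second supplies the offsets.

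\begin{lemma}[Separating the fields]\label{lem:sep}
Let $Y$ be a network on $v$ agents that is partitioned into $r$ cliques. Then $Y$ is an induced subnetwork of a network $\Gamma$ on $O_r(v)$ agents, partitioned into $O_r(1)$ cliques, such that:
\begin{enumerate}[label=(\roman*)]
\item all agents of $\Gamma$ have the same number of friends;
\item between any two cliques of the partition, the field of every positive pair exceeds the field of every negative pair by at least $20$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $Y$ as a sign matrix with unit diagonal, and let $\tilde Y=\left(\begin{smallmatrix}Y&-Y\\-Y&Y\end{smallmatrix}\right)$. Then $\tilde Y\J=\J\tilde Y=0$.

Whenever $\ell-1$ is a prime congruent to $1$ modulo $4$, there is a symmetric $\ell\times\ell$ matrix $P$ with zero diagonal, entries $\pm1$ elsewhere, and $P^2=(\ell-1)\I$ \citep{Paley}. Take $\ell$ large in terms of $r$. By Ramsey's theorem, after reordering the indices and possibly negating $P$, we have $P_{ss'}=1$ for all distinct $s,s'\le r$.

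The cliques of $\Gamma$ are indexed by $(s,l)\in\{1,\dots,\ell\}\times\{1,\dots,10\}$, and each has $2v$ agents. In the sign matrix $X$ of $\Gamma$, taken with unit diagonal, the block between $(s,l)$ and $(s',l')$ is
\[
P_{ss'}\tilde Y\ \text{ if }s\ne s',\qquad 2\I-\J\ \text{ if }s=s',\ l\neq l',\qquad \J\ \text{ if }(s,l)=(s',l').
\]
If agent $i$ of $Y$ lies in the $s$th clique of $Y$, we identify it with the $i$th agent of the clique $(s,1)$. This embeds $Y$. All row sums of $X$ are equal, which gives (i).

By (i) and \eqref{eq:psi}, we have $f_{ij}=\frac\nu2(X^2)_{ij}-2x_{ij}+\text{const}$. For $s\ne s'$, the corresponding block of $X^2$ is
\[
10\,(P^2)_{ss'}\tilde Y^2+36\,P_{ss'}\tilde Y=36\,P_{ss'}\tilde Y .
\]
For $s=s'$ and $l\ne l'$, it is $10(\ell-1)\tilde Y^2+32\,\I$ plus a multiple of $\J$. Here the positive pairs are the diagonal entries, and every diagonal entry of $\tilde Y^2$ is a largest entry of $\tilde Y^2$. In both cases the entries of $X^2$ on positive pairs exceed those on negative pairs by at least $32$. The fields therefore differ by at least $\frac34\cdot32-4=20$.
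\end{proof}

\begin{lemma}[A stable environment with prescribed influence]\label{lem:env}
For all $r$ and $K$ there is $K'$ with the following property. Let $V$ be a set of $v$ agents, partitioned into classes $V_1,\dots,V_r$. Let $n\ge K'v$ and $k_1,\dots,k_r\in\{0,1,2\}$. For $s\neq s'$, let $\beta_{ss'}=\beta_{s's}$ be integers with $|\beta_{ss'}|\le Kv$ and
\begin{equation}\label{eq:cong}
\beta_{ss'}\equiv\theta(n-v)-\gamma(k_s+k_{s'})\pmod\mu .
\end{equation}
Then one can add $n-v$ agents, and fix the signs of all pairs containing a new agent, so that for every choice of signs inside $V$:
\begin{enumerate}[label=(\roman*)]
\item every pair containing a new agent has positive margin;
\item every pair inside a class has positive field;
\item the new agents contribute exactly $\beta_{ss'}$ to every pair between $V_s$ and $V_{s'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=2\I-\J$ have order $4$, and put $\mathbf e=(1,-1)^\top$, $\mathbf u=(1,1,-1,-1)^\top$ and $\mathbf 1=(1,1,1,1)^\top$. Then $T^2=4\I$, $T\mathbf u=2\mathbf u$ and $T\mathbf 1=-2\cdot\mathbf 1$. Define
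\[
Z=\mathbf e\mathbf e^\top\otimes(2\I-T^{\otimes r}),\qquad
\phi_s=\mathbf e\otimes\mathbf u^{\otimes(s-1)}\otimes\mathbf 1\otimes\mathbf u^{\otimes(r-s)}\quad(1\le s\le r).
\]
The matrix $Z$ is a symmetric sign matrix of order $2\cdot4^r$, with unit diagonal and zero row sums. The vectors $\phi_s$ have zero sum and are mutually orthogonal. Moreover,
\begin{equation}\label{eq:Z}
Z^2=8Z+2(4^r-4)\,\mathbf e\mathbf e^\top\otimes\I,\qquad Z\phi_s=2(2+2^r)\phi_s .
\end{equation}
In particular, $Z_{\omega\omega'}(Z^2)_{\omega\omega'}\ge8$ for all indices $\omega,\omega'$. Every $c\in\{\pm1\}^r$ equals $(\phi_1(\omega),\dots,\phi_r(\omega))$ for some $\omega=(\omega_0,\dots,\omega_r)$: choose $\mathbf u(\omega_s)=c_s$ and $\mathbf e(\omega_0)=\prod_sc_s$.

Write $n-v=(2+\eta)4^rN+k_0$ with integers $N$ and $0\le k_0<(2+\eta)4^r$. Start with a group of $N$ new agents for each index $\omega$. Members of groups $\omega$ and $\omega'$ have the sign $Z_{\omega\omega'}$, and group $\omega$ has the sign $\phi_s(\omega)$ toward $V_s$. Add $\eta4^rN$ \emph{universal} agents, who are friends of everybody.

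The signs of a non-universal agent toward the groups form a zero-sum vector, which is a row of $Z$ or some $\phi_s$. Take two agents with vectors $\phi$ and $\phi'$. By \eqref{eq:psi}, their total contribution from the new agents is
\[
N\sum_\omega\psi(\phi(\omega),\phi'(\omega))+\eta4^rN=\frac\nu2N\langle\phi,\phi'\rangle,
\]
where we count the two agents themselves if they are new. This quantity is zero between distinct classes and at least $N$ inside a class. If one of the two agents is new, then by \eqref{eq:Z} it has the sign of the pair and absolute value at least $N$. Universal agents exist only for $\theta=0$, and for a pair containing one the corresponding total is at least $\eta4^rN\ge N$.

We now adjust the group sizes. Since $\theta k_0\equiv\theta(n-v)\pmod \mu$, there are integers $k_{ss'}=O_{r,K}(v)$ with $\beta_{ss'}=\theta k_0-\gamma(k_s+k_{s'})+\mu k_{ss'}$. For each $S\subseteq\{1,\dots,r\}$ with $|S|\le2$, pick a group that is friendly to exactly the classes in $S$. Change its size by $n_S$, where
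\[
n_{\{s,s'\}}=k_{ss'},\qquad n_{\{s\}}=k_s-\sum_{s'\ne s}k_{ss'},\qquad n_\emptyset=k_0-\sum_{S\neq\emptyset}n_S .
\]
There are now $n-v$ new agents, and \eqref{eq:psi} gives (iii). Every true field differs from the total computed above by at most $v+2+\sum_S|n_S|=O_{r,K}(v)$. For large $K'$ this is less than $N$. Then all group sizes are positive, and (i) and (ii) hold.
\end{proof}

\begin{remark}[Holding a pattern in place]\label{rem:gap}
Let the network on $V$ range over a family in which the signs between $V_s$ and $V_{s'}$ are fixed, and write $f^V$ for fields computed inside $V$. The \emph{gap} of the two classes is the least value of $f^V$ on a positive pair between them minus the largest value on a negative pair, both taken over the whole family. The gap is infinite if only one sign occurs.

Suppose that the gap is at least $5$. Since $\mu\le4$ and $|f^V|\le v$, every residue class modulo $\mu$ then contains an integer $\beta$ with $|\beta|\le5v$ such that $x_{ij}(f^V_{ij}+\beta)>0$ for all these pairs, throughout the family.
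\end{remark}

\begin{theorem}[Strict Nash equilibria]\label{thm:count}
Let $\theta\in\{0,1\}$. For every $r$ there is $K_r$ such that any network on $v$ agents that can be partitioned into $r$ cliques is an induced subnetwork of a strict Nash equilibrium on $n$ agents, for every $n\ge K_rv$. The number of strict Nash equilibria on $n$ labeled agents that do not have clustering balance is $2^{\Theta(n^2)}$.
\end{theorem}

\begin{proof}
Embed the network in $\Gamma$ by Lemma~\ref{lem:sep}. Apply Lemma~\ref{lem:env} to the cliques of $\Gamma$, with all $k_s=0$ and with the offsets of Remark~\ref{rem:gap}. Every margin in the resulting network is positive.

Now take $r=2$ and $v=\lfloor n/K_2\rfloor$, and split the agents $1,\dots,v$ into two nearly equal cliques. The $2^{\lfloor v^2/4\rfloor}$ sign patterns between these cliques extend to distinct strict equilibria. At most $n^n$ networks have clustering balance, because each is determined by a partition of the agents. There are $2^{\binom n2}$ networks in total.
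\end{proof}

\section{Dynamic analysis}

The pairs that move in our example form an array $A^\circ\times B$, where $A^\circ$ and $B$ are sets of $\Theta(n)$ agents. The signs inside $B$ make each agent of $A^\circ$ revise her relationships with $B$ a quadratic number of times. The signs inside $A^\circ$ make these agents take turns. We first design the motion with all other signs held fixed, and then use Section~\ref{sec:static} to make those signs stable.

\begin{definition}[Threshold systems and forced runs]
A \emph{threshold system} on a finite set of \emph{bits} $y_b\in\{0,1\}$ is a polynomial
\[
\Phi(y)=\text{const}+\sum_bh_by_b+\sum_{\{b,b'\}}w_{bb'}y_by_{b'},
\]
with \emph{biases} $h_b$ and \emph{couplings} $w_{bb'}$ between distinct bits. Bit $b$ has \emph{field} $h_b+\sum_{b'\ne b}w_{bb'}y_{b'}$. Its \emph{margin} is $2y_b-1$ times its field, and it is \emph{unhappy} if its margin is negative.

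A \emph{forced run} is a finite sequence of states in which the last state has no unhappy bit, while every other state has exactly one, whose flip gives the next state. Forced runs of appraisal networks are defined in the same way, with pairs in place of bits.
\end{definition}

Flipping a bit decreases $\Phi$ by its margin, so $\Phi$ increases along a forced run. Superscripts in this section are read modulo $2$.

Our first system is a train of wheels, each encoded as a twisted ring (Johnson) counter. Each wheel makes three steps for every step of the preceding wheel, and passes on all the energy it receives except for one unit per step.

\begin{lemma}[A gear train]\label{lem:gear}
For every $L\ge1$ there are threshold systems $\Phi^0$ and $\Phi^1$ on the same set of at most $60\cdot3^L$ bits, and a coloring of the bits with three colors, as follows. The system $\Phi^0$ has a forced run from all zeros to all ones, $\Phi^1$ has a forced run from all ones to all zeros, and:
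\begin{enumerate}[label=(\roman*)]
\item the two systems have the same couplings, which are even integers of absolute value less than $1000$;
\item all biases are odd integers, and the difference between the two biases of a bit takes at most seven values;
\item in every state of either run, the bit about to flip has margin $-1$, the bit just flipped has margin $1$, and all other bits have margin at least $21$;
\item consecutively flipped bits have different colors;
\item the first bit flipped in either run is flipped only once in the other run, at the last step;
\item at least $3^L$ bits are flipped $3^L$ times each in both runs.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Wheels.} For $0\le k\le L$, wheel $k$ consists of $m_k=20\cdot3^{\max(k,L-k)}$ bits $y_{k,1},\dots,y_{k,m_k}$. We have $\sum_km_k\le60\cdot3^L-20$, and $3m_{k-1}/m_k\in\{1,3,9\}$. Put $\xi_{k,i}=2y_{k,i}-1$, and extend this to all $i\in\Z$ by $\xi_{k,i+m_k}=-\xi_{k,i}$.

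The wheel is in \emph{position} $t\in\Z$ if $\xi_{k,i}=1$ for $t-m_k<i\le t$. Position $0$ is the all-zero state, and odd multiples of $m_k$ give the all-one state. Positions $i-1$ and $i$ differ only in the bit with index $i$ modulo $m_k$. If a function $u$ satisfies $u(i+m_k)=-u(i)$, then in position $t$ we have
\begin{equation}\label{eq:tele}
\frac12\sum_{i=1}^{m_k}\bigl(u(i)-u(i-1)\bigr)\xi_{k,i}=u(t).
\end{equation}
Indeed, the summand has period $m_k$, and the sum over $t-m_k<i\le t$ telescopes.

\smallskip
\emph{The intended run.} Call $(s,t)$ \emph{compatible} if $s$ is even and $t=3s$, or if $s$ is odd and $|t-3s|\le3$. Call $(t_0,\dots,t_L)$ \emph{admissible} if $0\le t_0\le m_0$ and every $(t_{k-1},t_k)$ is compatible. A \emph{move} changes one coordinate by $+1$ (forward) or by $-1$ (backward). It is admissible if its result is.

Given an admissible vector, let $j$ be the first index with $t_j$ even, or $j=L+1$ if there is none. Coordinates after $t_j$ are even and determined by their predecessors, so they cannot move. A coordinate before $t_{j-1}$ cannot move, since it would become even while its successor is odd. The remaining moves are as follows.
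\begin{itemize}
\item If $j=0$, both moves of $t_0$ are admissible, as long as $0\le t_0\le m_0$ is preserved.
\item If $j=L+1$, both moves of $t_L$ are admissible, since $t_L-3t_{L-1}\in\{0,\pm2\}$.
\item Otherwise $\delta=t_j-3t_{j-1}\in\{\pm1,\pm3\}$. Changing $t_{j-1}$ by $d=\pm1$ is admissible exactly when $\delta=3d$. Changing $t_j$ by $d$ is admissible exactly when $\delta\neq3d$.
\end{itemize}
Hence there is exactly one admissible forward move unless $t_0=m_0$, and exactly one admissible backward move unless $t_0=0$. The forward moves lead from the zero vector to the vector with $t_k=3^km_0$, where all bits equal one. On the way, each bit of wheel $0$ flips once and each bit of wheel $L$ flips $3^L$ times.

Color $y_{k,i}$ by $k+i$ modulo $2$. A forward move flips a bit of color $j+1$ and changes $j$ by one. So the colors alternate.

\smallskip
\emph{The polynomial.} Let $G_k=(3^{L-k+1}-1)/2$, so that $G_k-3G_{k+1}=1$ and $G_{L+1}=0$. For $k\ge1$, put $u_k(0)=0$, and let the $m_k$ increments of $u_k$ on $[0,m_k]$ be
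\[
G_k,\dots,G_k,\ \ G_k-2,\,G_k-4,\dots,2-G_k,\ \ -G_k,\dots,-G_k .
\]
Here the value $0$ is written twice if it occurs, and the two constant stretches have equal length. This length is at least $(m_k-G_k)/2\ge6$. Then $u_k(m_k)=0$, and we extend $u_k$ by $u_k(\delta+m_k)=-u_k(\delta)$. We have $u_k(\delta)=G_k\delta$ for $|\delta|\le6$, and all second differences of $u_k$ lie in $\{0,\pm2\}$.

Let $\chi_k(s,t)=(-1)^l$ if $(s,t-lm_k)$ is compatible for some integer $l$, and let $\chi_k(s,t)=0$ otherwise. Define
\[
W_k(s,t)=u_k(t-3s)+22\,\chi_k(s,t).
\]
Since $m_{k-1}$ is even and $3m_{k-1}/m_k$ is odd, $W_k$ changes sign under $s\mapsto s+m_{k-1}$ as well as under $t\mapsto t+m_k$. Its second differences, pure and mixed, are even and have absolute value at most $18+88=106$. Write
\[
J_k(i,j)=W_k(i,j)-W_k(i-1,j)-W_k(i,j-1)+W_k(i-1,j-1).
\]
We consider the polynomial $\Phi_{\rm d}+234\,\Phi_{\rm s}$, whose driving and stabilizing parts are
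\begin{align*}
\Phi_{\rm d}&=G_0\sum_{i=1}^{m_0}y_{0,i}+\frac14\sum_{k=1}^L\sum_{i=1}^{m_{k-1}}\sum_{j=1}^{m_k}J_k(i,j)\,\xi_{k-1,i}\,\xi_{k,j},\\
\Phi_{\rm s}&=\frac14\sum_{k=0}^L\sum_{i=1}^{m_k}\sum_{d=1}^{m_k/2-1}\xi_{k,i}\,\xi_{k,i+d}\;-\;2\sum_{1\le i\le m_0/2<j\le m_0}(1-y_{0,i})\,y_{0,j}.
\end{align*}

\emph{Margins.} Put the wheels in admissible positions. Write the index of each bit of wheel $k$ as $i=t_k+1+\rho$, where $\xi_{k,i}=-1$, or as $i=t_k-\rho$, where $\xi_{k,i}=1$. For $k\ge1$ we use the representative with $0\le\rho<m_k/2$. For $k=0$ we use the one with $1\le i\le m_0$, so that $0\le\rho<m_0$.

The first sum in $\Phi_{\rm s}$ adds
\[
\frac12\,\xi_{k,i}\sum_{d=1}^{m_k/2-1}(\xi_{k,i+d}+\xi_{k,i-d})=\min(\rho,\,m_k-1-\rho)
\]
to the margin. The second sum adds $\max(m_0-2t_0,0)$ for a zero bit in the second half of wheel $0$. It adds $\max(2t_0-m_0,0)$ for a one bit in the first half, and nothing for other bits. This amount vanishes for $\rho=0$ and is at least $2\rho+2-m_0$ for $\rho\ge m_0/2$. Altogether, $\Phi_{\rm s}$ adds at least $\rho$ to the margin, and exactly $0$ when $\rho=0$.

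By two applications of \eqref{eq:tele}, the value of $\Phi_{\rm d}$ at any positions with $0\le t_0\le m_0$ is
\[
\Psi(t_0,\dots,t_L)=G_0t_0+\sum_{k=1}^LW_k(t_{k-1},t_k).
\]
Let $\Delta_k(i)$ be the increase of $\Psi$ when its $k$th argument goes from $i-1$ to $i$, the others keeping their present values. Since $\Phi_{\rm d}$ is affine in the bits of any one wheel, it adds $\xi_{k,i}\Delta_k(i)$ to the margin. Also, $|\Delta_k(i+1)-\Delta_k(i)|\le212$.

Within one move of an admissible vector we have $|t_k-3t_{k-1}|\le6$ for all $k$, and therefore
\[
\Psi=\sum_{k=0}^Lt_k+22\,\#\{k:(t_{k-1},t_k)\text{ is compatible}\}.
\]
Thus $\Delta_k(t_k+1)$ equals $1$ if the forward move of $t_k$ is admissible, and is at most $-21$ otherwise. Likewise, $\Delta_k(t_k)$ equals $1$ if the backward move is admissible, and is at least $23$ otherwise. (For $k=0$, only indices in $[1,m_0]$ are used.) This gives (iii) for bits with $\rho=0$. A bit with $\rho\ge1$ has margin at least $234\rho-212\rho-1\ge21$. So the intended run is forced.

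\smallskip
\emph{The two systems.} Add two bits $\alpha$ and $\alpha'$ of a third color. Consider the list $\alpha,(0,1),(0,m_0),\alpha'$, whose middle entries are the first and last bits flipped above. Let
\[
\Phi^0=\Phi_{\rm d}+234\,\Phi_{\rm s}+y_\alpha+y_{\alpha'}-234\sum_{b\text{ before }b'\text{ in the list}}(1-y_b)\,y_{b'} .
\]
Extend the run by flipping $\alpha$ first and $\alpha'$ last. The four listed bits flip once each, in order. The last term adds nothing to the margin of a listed bit just before or just after its own flip, and it never lowers a margin. It adds at least $234$ when an earlier listed bit is still zero or a later one is already one. Hence the extended run is forced and satisfies (iii) and (iv).

Obtain $\Phi^1$ and its run by complementing all bits and exchanging $\alpha$ with $\alpha'$. This gives (v) and (vi). In the variables $2y_b-1$, the operation preserves the quadratic part of $\Phi^0$, and it negates the linear coefficients of the wheel bits. These coefficients vanish on wheels $1,\dots,L$. They are constant on each half of wheel $0$, apart from the listed bits. So the difference of the biases takes at most $1+2+4$ values. The couplings are even and at most $4\cdot234$ in absolute value. Every bit has field $\pm1$ at some time, so every bias is odd.
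\end{proof}

By \eqref{eq:psi}, the relationships of one agent with $b$ and $b'$ have the coupling $\kappa(x_{bb'})$. We must therefore rebuild the gear train with the couplings $2$ and $-\gamma$ alone, without ever creating a second unhappy bit.

\begin{lemma}[The relationships of one agent]\label{lem:row}
For every $L\ge1$ there is an appraisal network on a set $B$ of size $\Theta(3^L)$, partitioned into $O(1)$ cliques, together with complementary vectors $z^0,z^1\in\{0,1\}^B$ and vectors $h^0,h^1\in\Z^B$, as follows. For $a\in\{0,1\}$, the threshold system $\Sigma^a$ with couplings $\kappa(x_{bb'})$ and biases $h^a$ has a forced run from $z^a$ to $z^{a+1}$, and:
\begin{enumerate}[label=(\roman*)]
\item $z^0$ and $h^0-h^1$ are constant on each clique;
\item $h^a_b$ is a multiple of $\gamma$ with $|h_b^a|\le2|B|$, and $h^0_b-h^1_b$ is a multiple of $\mu$;
\item the unhappy bit of $\Sigma^a$ at $z^a$ has margin $-\gamma$, and in the run of $\Sigma^{a+1}$ it is flipped only at the last step;
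\item in both runs the number of ones stays within $2$ of $|B|/2$;
\item in both runs at least $3^L$ bits are flipped $3^L$ times each.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $b$ and $b'$ denote bits of Lemma~\ref{lem:gear}, and the new bits are called \emph{cells}. Put $q=1000$, and replace each $b$ by a \emph{chain} of cells $(b,1),\dots,(b,q)$. Let $B$ be the set of cells.

\smallskip
\emph{Couplings.} Let $(\sigma_1,\dots,\sigma_q)=(1,1,-1,-1,1,1,-1,-1,\dots)$. The cells $(b,i)$ and $(b',j)$ receive the coupling $\nu\epsilon+\eta\sigma_i\sigma_j$, for a sign $\epsilon$ that we now choose. Inside a chain we take $\epsilon=1$, and we denote the resulting coupling by $w_{ij}\in\{\gamma,2\}$.

For distinct bits with coupling $J$, fix an order $(b,b')$ and take $\epsilon=e(i-j)$. Here $e\colon\Z_q\to\{\pm1\}$ is a cyclic word made of $|J|$ consecutive letters $\sign(J)$, followed by $q-|J|$ alternating letters. If $b$ and $b'$ have the same color, rotate the word so that $e(0)=1$. If their colors differ and $|J|\ge20$, rotate it so that $e(d)=\sign(J)$ for $|d|\le9$.

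Fix a cell $(b',j)$ and another chain $b$. For an interval $I\subseteq\{1,\dots,q\}$, let $w(I)$ be the sum of the couplings between $(b',j)$ and the cells $(b,i)$ with $i\in I$. For either order of the two bits, the following hold.
\begin{enumerate}[label=(\alph*)]
\item We have $w(\{1,\dots,q\})=\nu J$. Every $w(I)$ is within $5/2$ of the segment joining $0$ to $\nu J$.
\item Suppose that the colors differ, that $|J|\ge20$, that $j\le5$ or $j\ge q-4$, and that $I$ contains $1$ or $q$. Then $\sign(J)\,w(I)\ge\gamma$.
\end{enumerate}
For (a), the alternating letters in any cyclic interval sum to $0$ or $\pm1$, and $|\sum_{i\in I}\sigma_i|\le2$. The error is thus at most $\nu+2\eta\le5/2$, and both sums vanish for the full interval. For (b), each of the $\min(5,|I|)$ indices of $I$ nearest the given end has $i-j\in[-9,9]$ modulo $q$, so it contributes at least $\nu-\eta=\gamma$. Any remaining indices contribute at least $-5/2$ by (a), and $5\gamma-5/2\ge\gamma$.

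\smallskip
\emph{Biases and the intended run.} Fix one of the systems $\Phi^a$. If $b$ has bias $h$ there, give $(b,j)$ the bias
\[
\nu h+(-1)^j\eta-\sum_{i<j}w_{ij}.
\]
A chain is \emph{pure} if all its cells are equal, and it then represents that value of $b$. We replace a flip of $b$ from $0$ to $1$ by flips of its cells in the order $1,\dots,q$. For a flip from $1$ to $0$ we use the reverse order. The \emph{rank} $\rho$ of a cell is its place in the order in which its chain is being flipped, or would be flipped next.

The reflection $j\mapsto q+1-j$ preserves the $w_{ij}$ and negates $(-1)^j$. So the formulas below are the same for both directions. If all chains are pure and $b$ has margin $M$, then by (a) its cell of rank $\rho$ has margin $\nu M+c_\rho$, where
\[
c_\rho=\sum_{i<\rho}w_{i\rho}-(-1)^\rho\eta\ \ge\ \max\{\eta,\ \rho-3/2\}.
\]
In particular, no cell is unhappy in the final state. In any other state, some chain $b$ is being flipped, and its first $l$ cells have flipped, with $0\le l<q$.

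\smallskip
\emph{The moving chain.} The bit $b$ has margin $-1$ before its flip. A cell of rank $\rho\le l$ has margin $\nu+(-1)^\rho\eta+\sum_{\rho<i\le l}w_{i\rho}>0$. A cell of rank $\rho>l$ has margin
\[
-\nu-(-1)^\rho\eta+\sum_{l<i<\rho}w_{i\rho}.
\]
For $\rho=l+1$ this is $-\gamma$ if $\rho$ is odd and $-2$ if $\rho$ is even. For $\rho>l+1$ it is nonnegative, because $w_{\rho-1,\rho}=\nu+(-1)^\rho\eta$.

\smallskip
\emph{The other chains.} Let $b'\neq b$ have margins $M$ and $M'$ before and after the flip of $b$. By (a), its cell of rank $\rho$ has margin at least
\[
\nu\min(M,M')+c_\rho-5/2 .
\]
This is nonnegative if $M,M'\ge21$. Since $M,M'\ge-1$ and $\nu\le2$, it is also nonnegative if $\rho\ge6$.

It remains to treat $\rho\le5$ when $b'$ flips immediately before or immediately after $b$. It cannot do both. Otherwise three improving flips would have the same effect as flipping $b$ alone in a state where $b$ has positive margin. The colors of $b$ and $b'$ differ, and $|J|=|M-M'|$. There are two cases.
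\begin{itemize}
\item If $b'$ flips before $b$, then $M=1$ and $M'\ge21$. The margin of the cell is $\nu+c_\rho+\sign(J)w(I)$, where $I$ indexes the flipped cells of $b$. It is positive, because $I$ is empty or (b) applies.
\item If $b'$ flips after $b$, then $M\ge21$ and $M'=-1$. The margin is $-\nu+c_\rho+\sign(J)w(I)$, where $I\ne\emptyset$ indexes the unflipped cells of $b$. By (b), it is at least $-\nu+\eta+\gamma=0$.
\end{itemize}
Thus the run is forced.

\smallskip
\emph{The network.} Complement the cells $(b,j)$ with $\sigma_j=-1$. This preserves all margins. It turns each coupling into $\nu\epsilon\sigma_i\sigma_j+\eta=\kappa(x)$, where $x=\epsilon\sigma_i\sigma_j$. These signs $x$ define the network on $B$, and the resulting systems and initial states are $\Sigma^a$ and $z^a$.

Group the cells $(b,j)$ by $j$, by the color of $b$, and by the difference of the two biases of $b$. There are at most $21q$ groups. They are cliques because $e(0)=1$ for equal colors, and they satisfy (i).

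The new bias differences are $\pm\nu$ times even integers, so they are multiples of $\mu$. Every cell has field $\pm\gamma$ or $\pm2$ at some time, and every coupling is $2$ or $-\gamma$. This gives the rest of (ii). The first run starts with $(\alpha,1)$ and ends with $(\alpha',q)$, while the second starts with $(\alpha',q)$ and ends with $(\alpha,1)$. This gives (iii). The number of ones is $|B|/2$ plus an initial partial sum of $\sigma$, which gives (iv). Property (v) is inherited from Lemma~\ref{lem:gear}.
\end{proof}

We now make many agents perform these runs in turn. Let $R=2\cdot3^L+2$, and let $A=\{0,\dots,R-1\}$ be a set of new agents, called \emph{rows}. Two rows are enemies if they are consecutive modulo $R$, and friends otherwise. The \emph{state} of row $a$ is the vector $(z_{ab})_{b\in B}$. Initially, row $0$ is in state $z^1$ and every row $a\ge1$ is in state $z^a$. Only the rows in $A^\circ=\{1,\dots,R-2\}$ will move. Put
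\[
\zeta_b=2\sum_{i=1}^{R-1}z^i_b-\mu .
\]

\begin{lemma}[Taking turns]\label{lem:array}
Consider the threshold system on $A^\circ\times B$ with fields
\begin{equation}\label{eq:F}
F_{ab}=h^a_b+\sum_{b'\in B\setminus\{b\}}\kappa(x_{bb'})z_{ab'}+\sum_{a'\in A\setminus\{a\}}\kappa(x_{aa'})z_{a'b}-\zeta_b .
\end{equation}
From the initial state it has a forced run in which, for $a=1,\dots,R-2$ in this order, row $a$ performs the run of $\Sigma^a$. During the turn of any row, the other rows are in the states $z^1,z^2,\dots,z^{R-1}$.
\end{lemma}

\begin{proof}
During the turn of row $a$, each row $a'<a$ is in state $z^{a'+1}$ and each row $a'>a$ is in state $z^{a'}$. This is the stated list. The two rows adjacent to $a$ are in complementary states. Since $\kappa(-1)=2-\mu$, the last two terms of \eqref{eq:F} cancel for row $a$. So this row has exactly the margins of $\Sigma^a$.

For another row $a'\in A^\circ$, these two terms equal
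\[
2(z_{ab}-z_{a'b})-\mu(z_{a'-1,b}+z_{a'+1,b}-1).
\]
Let $\delta=1$ if $z_{ab}\ne z_{a'b}$, and let $\delta=0$ otherwise. Every row adjacent to $a'$, other than $a$, is in the state complementary to that of $a'$. Hence the margin of $(a',b)$ exceeds its margin in $\Sigma^{a'}$ by
\[
\mu-2\delta\ge\gamma\quad\text{if }|a'-a|>1,\qquad\qquad(\mu-2)\delta=\gamma\delta\quad\text{if }|a'-a|=1 .
\]
A row $a'<a$ has no unhappy bit in $\Sigma^{a'}$, so it has none here. A row $a'>a$ has a single unhappy bit in $\Sigma^{a'}$, with margin $-\gamma$. If $a'>a+1$, the extra margin compensates for it. If $a'=a+1$, then Lemma~\ref{lem:row}(iii) shows that $\delta=1$ for this bit until row $a$ makes its last flip. At that moment the turn of row $a+1$ begins. After the last flip of row $R-2$, no bit is unhappy.
\end{proof}

\begin{theorem}[A forced run of cubic length]\label{thm:run}
There is an absolute constant $c>0$ with the following property. Let $\theta\in\{0,1\}$, let $n$ be sufficiently large, and let $n$ be even if $\theta=1$. Then some appraisal network on $n$ agents has a forced run in which at least $cn^2$ pairs are flipped at least $cn$ times each.
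\end{theorem}

\begin{proof}
Fix $L$, and take $B$ and $A$ as above. We first build a network on a set $V\supseteq A\cup B$ of size $v=\Theta(3^L)$, and then add the environment of Lemma~\ref{lem:env}. All implicit constants are absolute.

\smallskip
\emph{The agents.} Add to $B$ a clique $C$ of $2|B|$ agents. Give each $b\in B$ exactly $N_b=|B|+\lfloor h^0_b/\mu\rfloor$ friends in $C$, which is possible by Lemma~\ref{lem:row}(ii). Embed $B\cup C$ in a network $\Gamma$ by Lemma~\ref{lem:sep}. Every row is a friend of all of $C$ and an enemy of all of $\Gamma\setminus(B\cup C)$.

Let $p$ be the least power of two with $p\ge|A|+|\Gamma|$. From the Sylvester--Hadamard matrix of order $p$, take $R$ mutually orthogonal zero-sum vectors $H_0,\dots,H_{R-1}\in\{\pm1\}^p$. Add a set $D=D_0\cup D_1$, where each $D_i$ consists of ten cliques, each a copy of $\{1,\dots,p\}$. The remaining signs are as follows.
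\begin{itemize}
\item Agents in different cliques of the same $D_i$ are friends exactly when they are copies of the same index.
\item All pairs between $D_0$ and $D_1$, and between $D$ and $\Gamma$, are negative.
\item For each $a\equiv i\pmod2$, row $a$ has the signs $H_a$ toward each clique of $D_i$, and row $a+1$ (modulo $R$) has the signs $-H_a$.
\end{itemize}

Let $V=A\cup D\cup\Gamma$. We partition $V$ into $O(1)$ classes, all of which are cliques. The classes in $A$ are $\{0\}$, $\{R-1\}$, the odd rows of $A^\circ$ and the even rows of $A^\circ$. The classes in $D$ are its twenty cliques. In $\Gamma$ we refine the cliques of Lemma~\ref{lem:sep}, so that each class lies in one clique of $B$, or in $C$, or outside $B\cup C$. We split the classes in $B$ further according to $h^0_b$ modulo $\mu$.

Let the signs on $A^\circ\times B$ range over the states of the run in Lemma~\ref{lem:array}. We claim that any two distinct classes, except a class in $A^\circ$ together with a class in $B$, have gap at least $5$ in the sense of Remark~\ref{rem:gap}. Both signs can occur only in the following four cases.

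\smallskip
\emph{Two classes in $\Gamma$.} If both signs occur, the contributions from $\Gamma$ have gap at least $20$. The contribution from $D$ is constant. The rows other than the current one are always in the states $z^1,\dots,z^{R-1}$, which are constant on classes. So their contribution depends only on the two classes. The current row contributes a number in $[-1,1]$. The gap is at least $18$.

\smallskip
\emph{Two classes in $A$.} By \eqref{eq:psi} and orthogonality, the contribution from $D$ has one value on all positive pairs, and is smaller by $5\nu p\ge7p$ on the negative pairs. All other agents together contribute a number in $[-p,p]$. The gap is at least $5p$.

\smallskip
\emph{A class in $A$ and a class in $D$.} Consider a pair $\{a,d\}$. The contribution from $\Gamma$ is $\theta|\Gamma|$ minus $\gamma$ times the number of friends of $a$ in $\Gamma$. By Lemma~\ref{lem:row}(iv), it is within $4$ of a constant. The contribution from $A$ is within $5$ of $\sum_{a'\in A}x_{a'd}=0$, since only the terms $a'=a$ and $a'=a\pm1$ differ. Because the vectors $H_a$ have zero sum, the contribution from $D$ is a constant plus $9\kappa(x_{ad})-x_{ad}$. The gap is at least $9\mu-2-18\ge7$.

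\smallskip
\emph{Two cliques of the same $D_i$.} All agents of $D$ have equally many friends in $V$, and exactly $R/2$ of these lie in $A$. By \eqref{eq:psi}, $f^V_{dd'}$ is a constant plus $2\gamma z_{dd'}$ plus $\mu$ times the number of common friends. A positive pair has $R/2+8$ common friends, and a negative pair has at most $R/2+2$. The gap is at least $6\mu$. This proves the claim.

\smallskip
\emph{The moving pairs.} Let $a\in A^\circ$ and $b\in B$. By \eqref{eq:psi}, an agent $k\in\Gamma\setminus\{b\}$ contributes $\psi(-1,x_{bk})+\kappa(x_{bk})z_{ak}$ to this pair. An agent $k\in(A\cup D)\setminus\{a\}$ contributes $\psi(-1,x_{ak})+\kappa(x_{ak})z_{kb}$. All agents of $\Gamma$ have equally many friends in $\Gamma$, and all rows have equally many friends in $A\cup D$. Therefore
\[
f^V_{ab}=f_0+\mu N_b+\sum_{b'\in B\setminus\{b\}}\kappa(x_{bb'})z_{ab'}+\sum_{a'\in A\setminus\{a\}}\kappa(x_{aa'})z_{a'b},
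\]
where the integer $f_0=O(v)$ does not depend on $a$, $b$ or the state. Comparing with \eqref{eq:F}, we obtain
\begin{equation}\label{eq:offset}
F_{ab}-f^V_{ab}=(h^a_b-h^0_b)+(h^0_b\bmod\mu)-\zeta_b-\mu|B|-f_0 .
\end{equation}
This number is $O(v)$ and depends only on the classes of $a$ and $b$. We take it as the offset $\beta$ of these two classes.

We must check \eqref{eq:cong}. By Lemma~\ref{lem:row}(ii), the residue of $\beta$ modulo $\mu$ depends only on the class of $b$. Moreover, $\theta(n-v)-\beta$ is a multiple of $\gamma$. This is trivial for $\theta=0$. For $\theta=1$ it holds because $n$ and $F_{ab}$ are even and $f^V_{ab}\equiv v\pmod2$. Hence each class $V_s\subseteq B$ has a number $k_s\in\{0,1,2\}$ with $\beta\equiv\theta(n-v)-\gamma k_s\pmod\mu$. Put $k_s=0$ for all other classes. For the remaining pairs of classes, the claim and Remark~\ref{rem:gap} provide offsets that satisfy \eqref{eq:cong}.

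Lemma~\ref{lem:env} now applies whenever $n\ge K''3^L$, for an absolute constant $K''$. Throughout the run, the pairs in $A^\circ\times B$ have the fields $F_{ab}$, and all other pairs have positive margin. So the run of Lemma~\ref{lem:array} is a forced run of the whole network. In it, at least $2\cdot9^L$ pairs are flipped $3^L$ times each. Taking the largest $L$ with $K''3^L\le n$ completes the proof.
\end{proof}

\begin{theorem}[Worst-case convergence time]\label{thm:time}
Under uniform selection, every initial network satisfies $\mathbb E\tau\le\binom n2\binom n3$. For $\theta$ and $n$ as in Theorem~\ref{thm:run}, the network constructed there satisfies
\[
\mathbb E\tau\ge c^3n^5\qquad\text{and}\qquad\mathbb P\bigl(\tau\ge c^3n^5/2\bigr)\ge1-\frac4{cn}
\]
under every selection distribution $\pi$.
\end{theorem}

\begin{proof}
Every flip lowers $\mathcal C_\theta$, so there are at most $\binom n3$ flips. Before equilibrium, a uniformly selected pair is unhappy with probability at least $1/\binom n2$. This proves the upper bound.

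In a forced run the order of the flips is deterministic. The waiting times are independent geometric random variables, with mean $1/\pi_e$ for a flip of the pair $e$. Let $E^*$ be the set of pairs that flip at least $k=\lceil cn\rceil$ times. Let $\tau'\le\tau$ be the total waiting time for the first $k$ flips of each of them. By the Cauchy--Schwarz inequality,
\[
\mathbb E\tau'=k\sum_{e\in E^*}\frac1{\pi_e}\ge k|E^*|^2\ge c^3n^5 .
\]
Also, $\operatorname{Var}\tau'\le k\sum_{e\in E^*}\pi_e^{-2}\le(\mathbb E\tau')^2/k$. Chebyshev's inequality gives the probability bound.
\end{proof}

\section{Additional discussion and results}

\subsection{Connection to optimization and energy functions}

The influence dynamics is a local search for $\mathcal C_\theta$. From our network there is never a choice between improving flips. Theorem~\ref{thm:run} therefore gives $\Omega(n^3)$ iterations for every search rule that makes only strictly improving single flips, including steepest descent. It also gives $\Omega(n^3)$ rounds when all unhappy pairs update simultaneously. Each flip in the run lowers the energy by $1$ or $2$, while the total decrease is a constant fraction of the number of triads.

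\subsection{The role of indifferent pairs}

Our runs pass through states in which some pairs have margin zero. In the clustering game this is unavoidable for any forced run with more than $\binom n2$ flips. Such a run contains two consecutive flips in opposite directions. The first flip makes the second pair unhappy, so their coupling is negative and equals $\kappa(-1)=-1$. The margin of the second pair thus falls by exactly one, from a nonnegative integer to a negative one. It was zero before the first flip.

\subsection{Connection to structural balance theory}

For $\theta=1$, the unbalanced strict Nash equilibria are the jammed states counted by \citet{AKR} and \citet{CSZPT}. Theorem~\ref{thm:count} determines their number up to a constant factor in the exponent, for both parities of $n$. The same estimate holds up to isomorphism, since $n!=2^{O(n\log n)}$.

Our dynamic results for $\theta=1$ have a narrower scope. Every field has the parity of $n$ and our construction uses even fields, so odd $n$ is not covered. Nor do we claim the bounds for the constrained triad dynamics of \citet{AKR}, in which indifferent pairs may flip.

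\section{Conclusion}

The dissonance function of \citet{CVB} determines the worst-case speed of their dynamics up to a constant factor: $\Theta(n^3)$ sign changes, and $\Theta(n^5)$ expected steps under uniform selection. No fixed way of sampling the pairs improves the second exponent. The tools that stabilize our example also show that the game has $2^{\Theta(n^2)}$ strict equilibria.

Our constants are extremely small, and the example says nothing about random initial networks. Two questions remain. Our run ends in an unbalanced equilibrium, and it would be interesting to know whether a forced run of cubic length can end in clustering balance. It would also be useful to settle the structural balance game for odd $n$, where no pair is ever indifferent.

\end{document}
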